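\documentclass[runningheads,envcountsame]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{tcolorbox}
\usepackage{hyperref}

\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\XX}{\mathbf{X}}
\newcommand{\YY}{\mathbf{Y}}
\newcommand{\ZZ}{\mathbf{Z}}
\newcommand{\UU}{\mathbf{U}}
\newcommand{\AAA}{\mathbf{A}}
\newcommand{\BBB}{\mathbf{B}}
\newcommand{\nra}{\textsf{NRA}}
\newcommand{\RPS}{\mathcal{RPS}_{\Q}}
\newcommand{\HTP}{\mathcal{HTP}_{\Q}}
\newcommand{\Search}{\mathsf{Search}_{\varphi}}

\title{Single-Output Program Synthesis over the Rationals:
A Short Proof by Bounded Search}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Single-Output Synthesis by Bounded Search}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We consider the synthesis of programs with rational inputs and outputs from
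quantifier-free specifications in non-linear real arithmetic. On each input,
the program must return a correct output or report that no rational one exists.
Akshay, Chakraborty, Govind and Joshi gave a sound and complete synthesis
algorithm for specifications with one output variable, built from quantifier
elimination, real root isolation and the rational root theorem.

We give a short, self-contained proof that such an algorithm exists. Our
program tries all fractions up to an explicit bound, and its correctness rests
on one observation about eigenvalues of integer matrices. It is not meant to be
efficient. Like the original program, it uses division. It does so only when
returning, and we show that division cannot be avoided. We also give short
proofs of the same authors' two hardness results: the general problem is
inter-reducible with Hilbert's tenth problem over the rationals, and loops are
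necessary.
\end{abstract}

\section{Introduction}\label{sec:intro}

Program synthesis turns a logical relation between inputs and outputs into code
that computes the outputs. When the relation is written in quantifier-free
non-linear real arithmetic (\nra), two difficulties arise. Some inputs may have
no correct output, and others may have only outputs that exact rational
arithmetic cannot produce.

The specification $y^2=x$, with input $x$ and output $y$, shows both. There is
a rational output for $x=4/9$, no real output for $x=-1$, and only irrational
outputs for $x=2$. Running through all fractions finds a rational output
whenever there is one. The difficulty is knowing when to give up. Akshay,
Chakraborty, Govind and Joshi~\cite{ACGJ} formulated the task as follows, and
called it $\RPS$.

\begin{tcolorbox}
From an \nra\ specification $\varphi(\XX,\YY)$, construct a program that halts
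on every rational input $\AAA$. It must return a rational $\BBB$ satisfying
$\varphi(\AAA,\BBB)$ if there is one, and the symbol $\bot$ otherwise.
\end{tcolorbox}

Their main positive result is that $\RPS$ has a sound and complete algorithm
when there is a single output~\cite[Theorem~5]{ACGJ}. They make the
inequalities involving the output strict and eliminate the output from the
resulting formula by cylindrical algebraic decomposition. Depending on whether
the input satisfies the condition so obtained, their program either isolates
real roots and samples between them, or lists candidate rational roots from the
divisors of coefficients. We reach the same conclusion with a different
program, which does none of these things.

Our contributions are the following.
\begin{enumerate}
\item \emph{The single-output theorem} (Section~\ref{sec:algorithm}).
Let $\varphi(\XX,y)$ be any Boolean combination of polynomial inequalities with
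rational coefficients, with any number of inputs and one output. We show that
it suffices to try the fractions $u/v$ with
\[
 |u|,\ v\ \le\ (2Kh^e)^{e^2+1}.
\]
The integers $K$ and $e$ are read off $\varphi$, and $h$ is read off the
numerators and denominators of the input. The proof uses only characteristic
polynomials and the intermediate value theorem, and does not depend on
Section~\ref{sec:hardness}. The program calls no subroutine. Its one division
goes beyond the literal grammar of~\cite{ACGJ}, but the theorem is false
without division (Proposition~\ref{prop:division}).
\item \emph{The hardness theorems} (Section~\ref{sec:hardness}).
\begin{enumerate}
\item We condense the reduction of $\RPS$ to Hilbert's tenth problem over $\Q$
\cite[Theorem~1]{ACGJ} into one formula.
\item We show that $y^2=x$ already has no loop-free program. This gives
\cite[Theorem~2]{ACGJ} without Robinson's undecidability theorem.
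\end{enumerate}
\end{enumerate}

\paragraph*{Related work}
Cutting the line at the real roots of a polynomial and testing one point in
each piece is the classical method for univariate formulas.
Passmore~\cite{Passmore} combines it with the rational root theorem to decide
such formulas under rationality constraints.

The argument closest to ours is due to Baumann, Keskin, Meyer and
Zetzsche~\cite[Section~4.2]{BKMZ}. In work on vector addition systems, they
prove that a univariate formula with a rational solution has a small one. The
existence of small solutions is therefore not new, and their bound could also
drive our program. Their proof has three cases, each settled by a cited result:
the rational root theorem at the roots, Rump's separation bound~\cite{Rump}
between the roots, and Cauchy's bound beyond them. We obtain all three kinds of
information from one eigenvector, and cover all the cases with one grid. The
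price is an exponent quadratic in the degree, where the separation bounds of
Mahler~\cite{Mahler} and Rump have a linear one. This loss does not affect
soundness or completeness.

Representing algebraic integers and their differences as eigenvalues of integer
matrices is classical. We borrow from Scheinerman~\cite{Scheinerman} its use to
keep a non-zero number away from zero. Our contribution is to reduce the whole
synthesis theorem to this device.

\section{Preliminaries and Program Model}\label{sec:prelims}

Let $\XX=(x_1,\dots,x_m)$ be the inputs and $\YY=(y_1,\dots,y_n)$ the outputs.
A \emph{specification} $\varphi(\XX,\YY)$ is a Boolean combination of
inequalities $p\bowtie0$, where $p\in\Q[\XX,\YY]$ and
${\bowtie}\in\{<,>,\le,\ge\}$. An equation abbreviates two inequalities. After
multiplying by positive integers, we may assume that all coefficients are
integers.

Let $p_1,\dots,p_s$ be the non-zero polynomials in $\varphi$, with total
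degrees $e_1,\dots,e_s$. The truth of $\varphi$ at a point depends only on
their signs there, taken in $\{-1,0,1\}$. Write $\|p\|$ for the sum of the
absolute values of the coefficients of $p$, so that
$\|pp'\|\le\|p\|\,\|p'\|$, and put
\[
 e=\sum_{j}e_j,\qquad K=\prod_{j}\|p_j\|.
\]
Empty sums are $0$ and empty products are $1$. For $\UU=(u_1,\dots,u_n)$, let
$\varphi^*(\XX,\UU,v)$ be $\varphi$ with each $p_j$ replaced by the polynomial
$v^{e_j}p_j(\XX,\UU/v)$. When $v>0$, it is equivalent to $\varphi(\XX,\UU/v)$.

\paragraph*{Problem statement.}
A program \emph{realizes} $\varphi$ if it meets the requirement in the box
above. A synthesis algorithm is \emph{sound and complete} for a class of
specifications if it computes a realizing program for each of them.

\paragraph*{Form of the programs.}
The grammar of~\cite{ACGJ} has rational-valued variables, assignments of
polynomial terms with rational coefficients, sequencing, and \textbf{if} and
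\textbf{while} statements guarded by Boolean combinations of polynomial
inequalities. A program returns $\bot$ or a tuple of variables. We let
variables other than the inputs start at $0$, and use \textbf{for} as shorthand
for a \textbf{while} loop with a counter.

We also let a program return quotients $u/v$ of its variables. The program
of~\cite{ACGJ} divides as well, when it forms its candidate roots. Appendix~D
of that paper proposes to simulate division by repeated subtraction. That works
for integer quotients, but exact rational division has to be supplied as an
operation.

\begin{proposition}\label{prop:division}
No program without division realizes $xy=1$.
\end{proposition}
\begin{proof}
Take a prime $\ell$ that divides no denominator of a constant in the program.
The rationals with denominator prime to $\ell$ form a ring. On input $x=\ell$,
every computed value lies in this ring, and $1/\ell$ does not.\qed
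\end{proof}

If the output is instead delivered as a numerator and a denominator, our
single-output program lies in the original grammar.

\section{Hardness Results}\label{sec:hardness}

Hilbert's tenth problem over the rationals, $\HTP$, asks whether a given
polynomial with rational coefficients has a rational zero. It was open
when~\cite{ACGJ} appeared. Preprints of OpenAI~\cite{OpenAI} and of Bhargava
and Burungale~\cite{BB} have since given proofs of its undecidability. Granting
these, the next theorem rules out a sound and complete algorithm for
arbitrarily many outputs. None of our proofs uses them.

The reductions follow the plan of~\cite{ACGJ}, with the standard encodings by
sums of squares merged into a single step. We use Euler's theorem that every
positive rational is a sum of four rational squares, whose short proof is
recalled in Appendix~\ref{app:euler}.

\begin{theorem}\label{thm:hardness}
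\begin{enumerate}
\item A sound and complete algorithm for all of $\RPS$ yields a decision
procedure for $\HTP$.
\item From any specification, one can compute a program that realizes it using
one call to an oracle for $\HTP$.
\end{enumerate}
\end{theorem}
\begin{proof}
1. Synthesize a program for $p(\YY)=0$, with no inputs, and run it. It returns
$\bot$ exactly when $p$ has no rational zero.

2. A rational $a$ has sign $\tau\in\{-1,0,1\}$ exactly when
$a\,(1-\tau^2+|z|^2)=\tau$ for some $z\in\Q^4$, where $|z|^2$ is the sum of the
squares of the coordinates. For $\tau=0$ this is clear, and for $\tau=\pm1$ it
is Euler's theorem. Let $\Sigma\subseteq\{-1,0,1\}^s$ consist of the sign
vectors under which the Boolean expression $\varphi$ evaluates to true. Then,
over $\Q$, the formula $\varphi$ is equivalent to $\exists\ZZ\,(P=0)$, where
$\ZZ=(z_1,\dots,z_s)$ consists of $s$ quadruples and
\[
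 P(\XX,\YY,\ZZ)=\prod_{\sigma\in\Sigma}\ \sum_{j=1}^s
 \Bigl(p_j(\XX,\YY)\,\bigl(1-\sigma_j^2+|z_j|^2\bigr)-\sigma_j\Bigr)^2 .
\]
On input $\AAA$, the program asks whether $P(\AAA,\YY,\ZZ)$ has a rational
zero, and returns $\bot$ if not. Otherwise, for $N=1,2,\dots$, it tests
$\varphi^*(\AAA,\UU,v)$ at all integers with $|u_i|\le N$ and $1\le v\le N$.
Some test succeeds, and the program returns $\UU/v$.\qed
\end{proof}

Loops are needed even with one input and one output. The proof is the familiar
path argument for algebraic computation trees (compare~\cite{BenOr}).

\begin{theorem}\label{thm:loops}
No loop-free program realizes $y^2=x$.
\end{theorem}
\begin{proof}
Unfold the program into a finite tree. After substituting the assignments,
every test depends only on the signs of finitely many polynomials in $x$. These
signs are constant for large $x$, so all large inputs reach the same return
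statement. But for every integer $k\ge1$, the program must return a number on
input $k^2$ and $\bot$ on input $2k^2$.\qed
\end{proof}

\section{A Complete Procedure for One Output}\label{sec:algorithm}

The idea is to stretch the line until the rational roots of a polynomial become
integers and its distinct real roots are more than $1$ apart. After that, only
integer points need testing.

\subsection{One grid suffices}

\paragraph{Eigenvalues of integer matrices.}
Say that a matrix has \emph{weight at most $R$} if the absolute values in each
row sum to at most $R$. Every eigenvalue $\lambda$ of a $k\times k$ integer
matrix of weight at most $R$, where $R\ge1$, satisfies
\begin{equation}\label{eq:eig}
 |\lambda|\le R,\qquad
 \lambda\in\Q\ \Rightarrow\ \lambda\in\Z,\qquad
 \lambda\ne0\ \Rightarrow\ |\lambda|\ge R^{1-k}.
\end{equation}
The first claim holds for all complex eigenvalues, as one sees at a coordinate
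of largest modulus of an eigenvector. For the other two, note that the
characteristic polynomial is monic with integer coefficients. A root $r/t$ in
lowest terms thus has $t\mid r^k$, so $t=1$. The lowest non-zero coefficient
is, up to sign, the product of the non-zero eigenvalues with multiplicity, so
$1\le|\lambda|R^{k-1}$ when $\lambda\neq0$.

\paragraph{The grid.}
The \emph{cells} of a non-zero polynomial $f\in\Z[y]$ are its real roots, taken
as one-point sets, and the open intervals into which they cut the line.

\begin{lemma}\label{lem:grid}
Let $e,L$ be integers, let $0\ne f\in\Z[y]$ satisfy $\deg f\le e$ and
$\|f\|\le L$, and put $N=(2L)^{e^2+1}$. For some integer $v$ with
$1\le v\le N$, the grid $\{u/v: u\in\Z,\ |u|\le N\}$ meets every cell of $f$
that contains a rational number.
\end{lemma}
\begin{proof}
If $f$ has no real root, take $v=1$. Otherwise let $d\ge1$ be its degree and
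$c$ its leading coefficient, which we may assume positive. Put $M=(2L)^{e^2}$
and $v=cM$, so that $v\le LM<N$.

Let $\alpha,\beta$ be real roots of $f$, possibly equal, and consider the
vector
\[
 w=(\alpha^i\beta^j)_{0\le i,j<d},
\]
which is non-zero because it has the entry $1$. Multiply an entry by $c\alpha$.
If $i<d-1$, the result is $c$ times another entry. If $i=d-1$, the equation
$f(\alpha)=0$ rewrites it as a combination of entries whose coefficients are
the negated lower coefficients of $f$. Hence $c\alpha\,w=Sw$ for a
$d^2\times d^2$ integer matrix $S$ of weight at most $L$. In the same way,
$c\beta\,w=Tw$ for such a matrix $T$.

Apply \eqref{eq:eig} to the eigenvalue $c\alpha$ of $S$ and to the eigenvalue
$c(\alpha-\beta)$ of $S-T$, which has weight at most $2L$. Multiplying by $M$
gives
\[
 |v\alpha|<N,\qquad
 \alpha\in\Q\ \Rightarrow\ v\alpha\in\Z,\qquad
 \alpha\ne\beta\ \Rightarrow\ |v\alpha-v\beta|>1.
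\]
So the grid extends past all real roots on both sides, contains every rational
root, and has a point strictly between any two distinct real roots.\qed
\end{proof}

\subsection{The synthesized program}

Given $\varphi(\XX,y)$, the synthesis algorithm computes $e$, $K$ and
$\varphi^*$ as in Section~\ref{sec:prelims} and prints
Algorithm~\ref{alg:search}. The loop over the inputs is written out $m$ times.
Since $e$ and $K$ are constants of the program, the expression assigned to $N$
is a polynomial term in $h$.

\begin{algorithm}[ht]
\caption{The program $\Search(x_1,\dots,x_m)$}\label{alg:search}
\begin{algorithmic}[1]
\State $h\gets1$
\For{each input $x_i$}
  \State $r\gets0$; $t\gets1$
  \While{$r^2\ne t^2x_i^2$}\label{line:while}
    \Comment{write $|x_i|$ as $r/t$}
    \State \textbf{if} $r^2<t^2x_i^2$ \textbf{then} $r\gets r+1$
           \textbf{else} $t\gets t+1$
  \EndWhile
  \State $h\gets h\,(r+t)$
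\EndFor
\State $N\gets(2Kh^e)^{e^2+1}$
\For{$v=1,\dots,N$}
  \For{$u=-N,\dots,N$}
    \State \textbf{if} $\varphi^*(\XX,u,v)$ \textbf{then return} $u/v$
  \EndFor
\EndFor
\State \textbf{return} $\bot$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
For every \nra\ specification $\varphi(\XX,y)$ with one output variable, the
program $\Search$, which divides only when returning, realizes $\varphi$. Hence
$\RPS$ has a sound and complete synthesis algorithm for single-output
specifications.
\end{theorem}
\begin{proof}
Fix an input $\AAA=(a_1,\dots,a_m)$, with $|a_i|=r_i/t_i$ in lowest terms. The
loop in line~\ref{line:while} preserves $r\le r_i$ and $t\le t_i$: under these
bounds, $r<t|a_i|$ forces $r<r_i$, and $r>t|a_i|$ forces $t<t_i$. It therefore
stops, with $(r,t)=(r_i,t_i)$, and we get $h=\prod_i(r_i+t_i)$. The remaining
loops are bounded, so the program halts. Any number it returns has been tested
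and satisfies $\varphi(\AAA,y)$.

Now suppose that $\varphi(\AAA,b)$ holds for some rational $b$. Put
$q=\prod_i t_i$. The numbers $q,qa_1,\dots,qa_m$ are integers of absolute value
at most $h$, so
\[
 f_j(y)=q^{e_j}p_j(\AAA,y)\in\Z[y],\qquad \|f_j\|\le\|p_j\|\,h^{e_j}.
\]
Let $f$ be the product of those $f_j$ that are not identically zero. Then
$\deg f\le e$ and $\|f\|\le Kh^e$. By the intermediate value theorem, every
$f_j$ has constant sign on each cell of $f$. Hence $\varphi(\AAA,y)$ holds
throughout the cell containing $b$. By Lemma~\ref{lem:grid} with $L=Kh^e$, that
cell contains a fraction $u/v$ with $|u|\le N$ and $1\le v\le N$. So the
program does not return $\bot$.\qed
\end{proof}

\begin{example}
For $y^2=x$ we have $e=K=2$ and $N=(4h^2)^5$. On input $4/9$, the program
returns $-2/3$. On input $2$, it finds $h=3$, exhausts the fractions up to
$N=36^5$, and returns $\bot$.
\end{example}

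\begin{example}
Take $\varphi=(xy\ge0)\wedge(k<y<k+1)$ for a positive integer $k$, and the
input $x=0$. The polynomial $xy$ vanishes identically and is left out of $f$.
The program returns $(2k+1)/2$.

Algorithm~1 of~\cite{ACGJ} needs an additional case for such inputs. Here the
strict version of $\varphi$ is unsatisfiable, so that algorithm asks for a
finite list of candidate roots of the zero polynomial, and no finite list
serves every $k$. This case does not arise for $\Search$, which never separates
strict from non-strict inequalities.
\end{example}

\section{Conclusion}

Complete synthesis with one rational output needs only a rule for ending an
exhaustive search, and one eigenvector supplies that rule. The synthesis step
amounts to computing two integers and clearing denominators. The resulting
program is slow: for a fixed specification it makes up to $N(2N+1)$ tests of
$\varphi^*$, a number polynomial in $h$ but in general exponential in the bit
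length of the input. The theorem of~\cite{ACGJ} makes no claim about running
time, but an implementation should still prefer root isolation. We have not
addressed that paper's incomplete procedure for several outputs.

\appendix
\section{Appendix for Section~\ref{sec:hardness}}\label{app:euler}

We recall why every positive rational is a sum of four rational squares. The
argument goes back to Euler; see~\cite{Lemmermeyer} for the history of his work
on four squares.

The non-zero sums of four rational squares are the norms of the non-zero
rational quaternions, so they form a multiplicative group $G$. It suffices to
show that $G$ contains every positive integer. The least one missing would be a
prime $\ell$, and $\ell$ would be odd because $2=1^2+1^2$. As $a$ and $b$ range
over the integers in $[0,\ell/2)$, each of $a^2$ and $-1-b^2$ takes
$(\ell+1)/2$ values modulo $\ell$, so they share a value. Thus
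$a^2+b^2+1=k\ell$ for some integer $k$ with $0<k<\ell$. Both $k\ell$ and $k$
lie in $G$, and hence so does $\ell$, a contradiction.\qed

\end{document}
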